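# The Price of Counting Steps in Multi-Dimensional Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *step-counter* (or *Markov*) strategy chooses its moves from the current vertex and the number of steps played so far. We ask whether one can decide if a given finite perfect-information game is won by a deterministic strategy of this kind. We consider conjunctions of the eleven mean-payoff and total-payoff objectives discussed by Bose, Ibsen-Jensen, Purser, Totzke and Vandenhove, with one weight function per conjunct.

For conjunctions built from three of these objectives, step-counter strategies suffice and the problem is in NP ∩ coNP. For each of the other eight, we show that it is undecidable for the conjunction of two copies, even with weights −1, 0 and 1. This includes two-dimensional lim inf mean-payoff games, which are decidable for memoryless, finite-memory and unrestricted strategies. For seven of the eight, we also prove undecidability when the counter comes with any fixed number of memory states.

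## 1 Introduction

In reactive synthesis, a controller is a winning strategy of Player 1 in a game on a graph, played against an environment called Player 2. Since controllers must be implemented, one often looks for a winning strategy within a class of simple strategies. Such a class raises two questions. For which objectives does it always suffice? And when it does not, can one recognise the games in which it happens to be enough?

**Step counters.** Bose, Ibsen-Jensen, Purser, Totzke and Vandenhove [2] study the first question for strategies that use a step counter, possibly together with finite memory. Over finitely branching arenas, they find quantitative objectives that need only the counter, one that needs an additional bit, and others for which no finite additional memory is enough.

We study the second question, which to our knowledge has not been asked. With a finite arena and a single weight function it has an easy answer, because memoryless strategies are optimal [6, 7]. The first interesting case has two weight functions.

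Suppose that Player 2 picks one of the vectors $(1,-1)$ and $(-1,1)$, then Player 1 does the same, and so on. She keeps both mean payoffs at $0$ by cancelling each of his moves. A step counter is useless for this, since both moves bring her to the same vertex at the same time. If the arena offered suitable detours, however, she could make the two kinds of histories arrive at different times, and the counter would tell them apart. Winning with a step counter is thus a scheduling problem: histories that need different treatment must be kept from meeting.

**Multi-dimensional objectives.** Velner et al. [12] show that games with a conjunction of lim inf mean-payoff objectives are coNP-complete for unrestricted and for finite-memory strategies, and NP-complete for memoryless strategies. For lim sup mean payoff and unrestricted strategies, they are in NP ∩ coNP.

Undecidability is known for total-payoff games in five dimensions [4] and for Boolean combinations of mean-payoff conditions in ten dimensions [11]. Closest to our work is the undecidability of mean-payoff games with imperfect information, due to Degorre et al. [5] and Hunter et al. [8]. Their reductions hide the current vertex from Player 1. In our games she sees it, and may act differently in every vertex.

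**Our contributions.** An overline denotes the lim sup, and an underline the lim inf, of the mean payoff $\mathsf{MP}$ or the total payoff $\mathsf{TP}$. Table 1 summarises our results, all of which concern finite arenas and deterministic strategies.

- For any two objectives in the class $\mathcal U$ of Table 1 and any fixed $K\ge1$, it is undecidable whether their conjunction can be won with a step counter and $K$ memory states (Theorem 10). The proof uses vertices shared between several copies of one graph, which force Player 1 to make the same moves in all copies.
- For the conjunction of two objectives $\underline{\mathsf{MP}}_{\ge0}$, it is undecidable whether a step counter alone wins (Theorem 14). Here Player 1 may cheat infinitely often, provided that the average cost vanishes. We find a time scale at which Player 2 inflicts a loss proportional to the time spent.
- For a step counter alone, both results hold even on games that Player 1 can win with one bit and no counter. Moreover, the least period of a winning periodic strategy has no computable bound (Corollary 15).
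- For conjunctions of objectives in the class $\mathcal D$, step-counter strategies suffice and the problem is in NP ∩ coNP (Theorem 16). This adapts an argument from [12] and completes a dichotomy (Corollary 17).

| Class | Objectives | Step counter | Step counter and $K\ge2$ states |
|---|---|---|---|
| $\mathcal D$ | $\overline{\mathsf{MP}}_{\ge0}$, $\overline{\mathsf{MP}}_{>0}$, $\overline{\mathsf{TP}}_{=+\infty}$ | NP ∩ coNP | NP ∩ coNP |
| $\mathcal U$ | $\underline{\mathsf{MP}}_{>0}$, $\underline{\mathsf{TP}}_{=+\infty}$, $\underline{\mathsf{TP}}_{>-\infty}$, $\underline{\mathsf{TP}}_{\ge0}$, $\underline{\mathsf{TP}}_{>0}$, $\overline{\mathsf{TP}}_{\ge0}$, $\overline{\mathsf{TP}}_{>0}$ | undecidable | undecidable |
| | $\underline{\mathsf{MP}}_{\ge0}$ | undecidable | open |

*Table 1. Existence of a winning strategy for conjunctions of objectives. The upper bounds hold in every dimension, and undecidability holds in dimension two.*

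**Structure.** Section 2 contains definitions and a criterion for defeating step-counter strategies. Section 3 builds the graph used in both reductions. Sections 4 and 5 prove the two undecidability results, and Section 6 treats the decidable case. Two proofs are given in the appendix.

## 2 Preliminaries

**Games.** An *arena* of dimension $d$ is a finite directed graph without dead ends. Its vertex set $V$ is divided between Players 1 and 2, and its edges carry weights in $\mathbb Z^d$. Parallel edges are allowed. *Histories* are finite paths and *plays* are infinite paths. We write $|h|$ for the number of edges of a history $h$, and $\mathsf{TP}_i(h)$ for the sum of its weights in dimension $i$.

**Strategies.** Following [2], an $\mathsf{SC}_K$ *strategy* of Player 1 has memory states $0,\dots,K-1$ and starts in state $0$. Its move is a function of the current vertex, the step count and the memory state. The next memory state is a function of the edge taken, the step count and the memory state. The case $K=1$ gives *step-counter strategies*, and $K=2$ adds one bit. A strategy is *periodic*, with period $n$, if both functions depend on the step count only modulo $n$.

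Fix such a strategy and an initial vertex. A history or play is *consistent* if it starts in that vertex and follows the strategy. A path $g$ is a *continuation* of $h$ if $hg$ is consistent. The *situation* of a consistent history consists of its last vertex, its length and the memory state reached. Histories with the same situation have the same continuations, and their situations remain equal after a common continuation.

**Quantitative objectives.** For a sequence of integers, $\underline{\mathsf{TP}}$ and $\overline{\mathsf{TP}}$ are the lim inf and lim sup of its partial sums. Likewise, $\underline{\mathsf{MP}}$ and $\overline{\mathsf{MP}}$ are the lim inf and lim sup of its partial averages. An objective such as $\underline{\mathsf{MP}}_{\ge0}$ contains the sequences that satisfy the indicated comparison. A play satisfies $O_1\wedge\dots\wedge O_d$ if, for each $i$, its weights in dimension $i$ form a sequence in $O_i$. A strategy is *winning* if all consistent plays satisfy the objective.

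The problem $\mathsf{Synth}_K(O)$ asks, given an arena and an initial vertex, whether Player 1 has a winning $\mathsf{SC}_K$ strategy for $O$.

**Remark 1.** Our undecidability results hold with weights in $\{-1,0,1\}^2$. Let $B\ge1$ bound the absolute weights, and replace every edge by a fresh path of exactly $B$ edges. In each dimension, spread a weight $c$ as $|c|$ copies of its sign followed by zeros. This preserves $\underline{\mathsf{TP}}$ and $\overline{\mathsf{TP}}$ and divides mean payoffs by $B$. All the paths have the same length and contain no choices, so $\mathsf{SC}_K$ strategies translate in both directions. ⌟

**Forks.** To defeat a strategy, we build two plays at once, one attacking each dimension. Consider an arena of dimension two, an initial vertex $s$ and an $\mathsf{SC}_K$ strategy. Let $h$ be a consistent history ending in $s$. A *fork at $h$* is a pair $(g,g')$ of non-empty continuations of $h$, ending in $s$, such that $hg$ and $hg'$ have the same situation. We allow $g=g'$. The *loss* of the fork is
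$$-\big(\mathsf{TP}_1(g)+\mathsf{TP}_2(g')\big).$$

**Lemma 2.** *Let $\sigma$ be an $\mathsf{SC}_K$ strategy from $s$.*

1. *Suppose that there is a fork of loss at least $1$ at every consistent history ending in $s$. Then, along some consistent play and in some dimension, the total payoffs at the visits to $s$ are unbounded below.*
2. *Suppose that, for some $\gamma>0$, there is a fork $(g,g')$ of loss at least $\gamma|g|$ at every such history. Then $\sigma$ is not winning for $\underline{\mathsf{MP}}_{\ge0}\wedge\underline{\mathsf{MP}}_{\ge0}$.*

*Proof.* Let $h_0$ and $h_0'$ be empty. Given $h_k$ and $h_k'$ that end in $s$ and have the same situation, take a fork $(g,g')$ at $h_k$ as in the hypothesis. Put $h_{k+1}=h_kg$ and $h'_{k+1}=h'_kg'$. These histories are again consistent, end in $s$ and have the same situation. The two sequences converge to consistent plays.

In the first case, $\mathsf{TP}_1(h_k)+\mathsf{TP}_2(h'_k)\le-k$, so one summand is unbounded below. In the second case, this sum divided by $|h_k|$ is at most $-\gamma$ for all $k\ge1$. If both plays were winning, the lim inf of this ratio would be non-negative. ◀

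Let $O_1,O_2\in\mathcal U$, and let $\mathcal A$ be an arena in which $s$ belongs to Player 2. The arena $\mathcal A^\dagger$ has an additional sink, reached from $s$ by an edge of weight $(1,1)$. In dimension $i$, the loop on the sink has weight $0$ if $O_i$ is one of the four total-payoff objectives with threshold $0$, and weight $1$ otherwise. Player 1 has no new choices, so we identify her strategies in the two arenas.

**Lemma 3.** *Let $O_1,O_2\in\mathcal U$, and let $\sigma$ be an $\mathsf{SC}_K$ strategy from $s$ in $\mathcal A$.*

1. *If every consistent play in $\mathcal A$ returns to $s$ at bounded intervals and gains $(1,1)$ between consecutive visits, then $\sigma$ wins $O_1\wedge O_2$ in $\mathcal A^\dagger$.*
2. *If the hypothesis of Lemma 2(1) holds, then $\sigma$ does not win $O_1\wedge O_2$ in $\mathcal A^\dagger$.*

*Proof.* (1) A play avoiding the sink satisfies $\underline{\mathsf{MP}}_{>0}$ in both dimensions, which implies every objective in $\mathcal U$. A play entering the sink does so with both totals positive. It then satisfies $O_1\wedge O_2$ by the choice of the loop.

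(2) Take the play and the dimension $i$ given by Lemma 2(1). If $O_i$ is a total-payoff objective with threshold $0$, Player 2 moves to the sink when the total in dimension $i$ is at most $-2$. Each of the other three objectives is violated by the play itself, since its total in dimension $i$ has lim inf $-\infty$. ◀

**Example 4.** The arena $\mathcal B$ is a two-dimensional variant of the number-matching game of [2]. Player 2 moves from $s$ to $v$ with weight $(0,0)$ or $(3,-3)$. Player 1 moves back with weight $(1,1)$ or $(-2,4)$. With one bit and no counter, she gains $(1,1)$ every two steps.

A step-counter strategy must give the same reply to both moves. This yields a fork of length $2$ and loss $1$ at every visit to $s$. Hence no step-counter strategy wins $\underline{\mathsf{MP}}_{\ge0}\wedge\underline{\mathsf{MP}}_{\ge0}$ in $\mathcal B$, or $O_1\wedge O_2$ in $\mathcal B^\dagger$ for $O_1,O_2\in\mathcal U$. ⌟

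## 3 Test systems and junctions

We reduce from deterministic two-counter machines, started with both counters at zero. Such a machine accepts, rejects or runs forever. Acceptance and rejection are *recursively inseparable*: no algorithm terminates on every machine, answers yes on all accepting machines, and answers no on all rejecting ones. This is classical for Turing machines [10] and transfers by Minsky's simulation [9].

As in reductions for imperfect-information games and weighted automata [1, 5], Player 1 will spell a computation while Player 2 chooses what to check. We first need an encoding in which every false computation has an error proportional to its length.

**Definition 5.** A *test system* is a finite directed multigraph, whose edges are called *letters*, together with a finite set $R$ of *registers*.

- There is a node $q_{\rm in}$ with no incoming letter and exactly one outgoing letter. Exactly one node, $q_{\rm out}$, has no outgoing letter.
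- Each letter $a$ has an *effect* $x_r(a)\in\{-7,\dots,7\}$ on each register $r$. Effects extend additively to words.
- Each letter *tests* a set of registers. Letters entering $q_{\rm out}$ test all registers.

A *run* is a path $u$ from $q_{\rm in}$ to $q_{\rm out}$. Writing $u_{\le l}$ for its first $l$ letters, its *defect* is
$$\operatorname{def}(u)=\max\{\,|x_r(u_{\le l})| : \text{the $l$-th letter of $u$ tests $r$}\,\}.$$

**Lemma 6.** *From a two-counter machine one can compute a test system with the following properties.*

1. *If the machine accepts, some run has defect $0$.*
2. *If the machine rejects, there is $\Gamma\ge1$ such that $|u|\le\Gamma\operatorname{def}(u)$ for all runs $u$. In particular, every run has positive defect.*

The proof, in Appendix A, writes the $k$-th configuration at scale $2^{-k}$, so that the first configurations occupy a fixed fraction of the run. Shrinking encodings are also used for time-bounded reachability in hybrid automata [3].

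**Tracks.** Fix a test system and $K\ge1$. Call its letters *forward* letters. We add two *backward* letters: a loop $\mathsf{back}$ on $q_{\rm out}$, and a letter $\mathsf{ret}$ from $q_{\rm out}$ to $q_{\rm in}$.

The game contains one copy of this graph for each *track*. The tracks are the *probes* $r\in R\cup\{\bot\}$, where $x_\bot=0$, and the *pacers* $1,\dots,K$. Each track has a sign and a speed on every letter:

| Track | Sign | Speed on a forward letter $a$ | Speed on a backward letter |
|---|---|---|---|
| probe $r$ | $+1$ | $8+x_r(a)$ | $-8$ |
| pacer $i$ | $-1$ | $i$ | $-i$ |

All forward speeds are at least $1$, and all backward speeds are at most $-1$.

An *announcement* is a pair $(j,a)$ of a track and a letter. A *junction* is a set of announcements of one of three kinds:

- **(J1)** a singleton;
- **(J2)** a set of $K+1$ announcements with pairwise distinct tracks, not all with the same letter;
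- **(J3)** the set $\{(\bot,a),(r,a),(1,a),\dots,(K-1,a)\}$, where $a$ tests $r$.

**Definition 7.** In the graph $G_K$, Player 2 owns the announcements and the initial vertex $s$. Player 1 owns the junctions, and a vertex $[j,q]$ for each track $j$ and node $q\ne q_{\rm in}$. We set $[j,q_{\rm in}]=s$ for all $j$. For each track $j$, each letter $a$ from $q$ to $q'$, and each junction $X$ containing $(j,a)$, there are edges
$$[j,q]\longrightarrow(j,a)\longrightarrow X\longrightarrow[j,q'].$$
The edge entering $(j,a)$ has *progress* $p$ equal to the speed of $j$ on $a$. Its *shift* $z$ is this speed multiplied by the sign of $j$. All other edges have $p=z=0$. Both quantities extend additively to paths.

A play consists of *turns* of three edges. An announcement is made, Player 2 chooses a junction containing it, and Player 1 leaves the junction along any of its members. At $s$, Player 2 chooses the track. Weights will be assigned later, in terms of $p$ and $z$.

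If Player 1 announces different letters on different tracks, junctions (J2) can bring more histories together than her memory can separate. Junctions (J3) do the same when a test fails. A correct run avoids both problems.

**Lemma 8.** *If some run has defect $0$, there are $T\ge1$ and a periodic $\mathsf{SC}_K$ strategy in $G_K$ such that every consistent play visits $s$ exactly after the multiples of $T$ turns, each time with $p=z=0$.*

*Proof.* Let $u$ be such a run, let $T=2|u|$, and write
$$a_1a_2\ldots=(u\ \mathsf{back}^{|u|-1}\ \mathsf{ret})^\omega.$$
Let $P_j(t)$ be the sum of the speeds of track $j$ on $a_1,\dots,a_t$. The last letter of $u$ tests all registers, so $P_j(T)=0$ for all $j$. Consequently, $P_r(t)=P_\bot(t)$ whenever $a_t$ tests $r$.

In turn $t$, Player 1 announces $a_t$ on the current track $j$. If the turn starts in $s$, then $a_t$ is the only letter available to Player 2. Suppose that Player 2 then moves to a junction $X$.

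- If $X$ is of kind (J1) or (J2), it contains at most $K$ announcements with letter $a_t$. Player 1 stores which one was made, and continues on track $j$.
- If $X$ is of kind (J3), she stores $i$ for pacer $i$ and continues on that pacer. For both probes she stores $0$ and continues on track $\bot$.

By induction, after $t$ turns the play is in $[j,q]$ for some track $j$, where $q$ is the target of $a_t$. Its progress is $P_j(t)$, and its shift is $P_j(t)$ times the sign of $j$. Indeed, the track changes only at a test, where $P_r(t)=P_\bot(t)$, or at $s$, where all $P_j(t)$ vanish. The rules have period $3T$, and the unspecified choices can be fixed periodically. ◀

**Loyal plays.** Fix an $\mathsf{SC}_K$ strategy and a consistent history $h$ ending in $s$. The *loyal play* $\rho_j$ is the infinite continuation of $h$ in which Player 2 always chooses track $j$ at $s$ and always chooses singleton junctions. Counting turns from the end of $h$, let $a_j(t)$ be the letter it announces in turn $t$. Let $p_j(t)$ and $z_j(t)$ be the progress and shift of its first $t$ turns.

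A *round* is the part of a loyal play between consecutive visits to $s$. It spells a run followed by backward letters. Hence $p_j$ first increases and then decreases during a round.

## 4 Lower bounds for seven objectives

For objectives in $\mathcal U$, Player 2 only needs to confuse two histories with different shifts before the play returns to $s$.

**Lemma 9.** *Assume that every run has positive defect. Fix an $\mathsf{SC}_K$ strategy in $G_K$ and a consistent history $h$ ending in $s$, and assume that $\rho_\bot$ returns to $s$. Then $h$ has continuations $g,g'$, containing no edge into $s$, such that $hg$ and $hg'$ have the same situation and $z(g)<z(g')$.*

*Proof.* Let $u$ be the run spelled in the first round of $\rho_\bot$.

Suppose first that all loyal plays announce $u$ in their first $|u|$ turns. Choose $t$ and $r$ such that the $t$-th letter tests $r$ and $x_r(u_{\le t})\ne0$. In turn $t$, the announcements of tracks $\bot,r,1,\dots,K-1$ form a junction (J3). Their shifts are
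$$8t,\qquad 8t+x_r(u_{\le t}),\qquad -t,\ \dots,\ -(K-1)t.$$
The second number is at least $t$, so these are pairwise distinct.

Otherwise, let $t\le|u|$ be the first turn in which the letters are not all equal. All these letters leave the same node, which is not $q_{\rm out}$. So only forward letters occur up to and including turn $t$. For some probe $r$, the announcements of $r,1,\dots,K$ form a junction (J2): take any probe if the pacers disagree, and otherwise a probe that disagrees with them. The shifts are a positive number and $-t,\dots,-Kt$, again pairwise distinct.

In both cases, Player 2 can divert $K+1$ loyal plays into the same junction at the same step. Two of them arrive with the same memory state. ◀

**Theorem 10.** *For all $K\ge1$ and $O_1,O_2\in\mathcal U$, the problem $\mathsf{Synth}_K(O_1\wedge O_2)$ is undecidable.*

*Proof.* Given a machine, build the test system of Lemma 6 and the graph $G_K$. Give each edge the weight $(3z,-3z)$, and add $(1,1)$ to the edges entering $s$. (Opposite dimensions are also used in [4].) Call this arena $\mathcal A$. We consider the game on $\mathcal A^\dagger$.

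If the machine accepts, Lemmas 8 and 3(1) give a winning periodic $\mathsf{SC}_K$ strategy.

Suppose that the machine rejects and that an $\mathsf{SC}_K$ strategy $\sigma$ wins. After any consistent history in $\mathcal A$, the play returns to $s$ if Player 2 stays in $\mathcal A$ and chooses only singleton junctions. Otherwise it would eventually stay on one track and use only forward letters or only backward letters. One total would then tend to $-\infty$, which violates every objective in $\mathcal U$.

Thus Lemma 9 applies at every consistent history ending in $s$. Extend the resulting $g$ and $g'$ by a common continuation up to the first return to $s$. Each branch enters $s$ exactly once, so we obtain a fork of loss
$$3\big(z(g')-z(g)\big)-2\ge1.$$
This contradicts Lemma 3(2). An algorithm for $\mathsf{Synth}_K(O_1\wedge O_2)$ would therefore separate acceptance from rejection. ◀

## 5 Non-strict lim inf mean payoff

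The previous proof does not apply to $\underline{\mathsf{MP}}_{\ge0}$, since Player 1 can absorb a constant loss per round by making the rounds longer. She may also run short rounds on some tracks while a long round is under way on another. Player 2 must therefore sometimes wait for many rounds before using a junction.

We take $K=1$ and give each edge of $G_1$ the weight
$$(p+16z,\ p-16z).$$
This is $(17p,-15p)$ on a probe and $(-15p,17p)$ on the only pacer. A fork $(g,g')$ has loss
$$16\big(z(g')-z(g)\big)-p(g)-p(g'). \tag{1}$$

In Lemmas 11–13, we assume that $|u|\le\Gamma\operatorname{def}(u)$ for all runs, and that $\sigma$ is a step-counter strategy winning $\underline{\mathsf{MP}}_{\ge0}\wedge\underline{\mathsf{MP}}_{\ge0}$. We fix a consistent history $h$ ending in $s$ and consider its loyal plays.

Since $h\rho_j$ is winning, we have $p_j(t)=o(t)$. It follows that $\rho_j$ visits $s$ infinitely often, as otherwise $|p_j(t)|\ge t-O(1)$.

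Two distinct tracks *meet* in turn $t$ if their announcements form a junction or if both announce $\mathsf{ret}$. As $K=1$, tracks announcing different letters always meet. Let $\eta(n)$ be the largest of the following integers:

- the numbers $-p_j(t)$, for all tracks $j$ and $0\le t\le n$;
- the numbers $|z_j(t)-z_{j'}(t)|$, where $j$ and $j'$ meet in a turn $t\le n$.

The function $\eta$ is non-negative and non-decreasing, and $\eta(n)=o(n)$. We first show that the tracks must agree whenever one of them has progress that is large compared with $\eta$.

**Lemma 11.** *Suppose that the letters announced in turn $t$ are not all equal, or that some loyal play is in $s$ after $t$ turns. Then $-\eta(t)\le p_j(t)\le3\eta(t)$ for all tracks $j$.*

*Proof.* The lower bound holds by definition, and the case $t=0$ is trivial. If a probe $r$ meets the pacer, then
$$p_r(t)+p_1(t)=z_r(t)-z_1(t)\le\eta(t).$$
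By the lower bound, both summands are then at most $2\eta(t)$.

If all tracks announce $\mathsf{ret}$, every probe meets the pacer and we are done. In the remaining case the letters are not all equal, so some probe $r$ disagrees with the pacer. Every other probe disagrees with the pacer or with $r$. Its progress is therefore at most $2\eta(t)$, or at most $p_r(t)+\eta(t)\le3\eta(t)$. ◀

Consequently, the tracks agree during most of a long run, and its tests must almost succeed. Put $C=3104\,\Gamma+4$.

**Lemma 12.** *A round of a loyal play that ends with turn $n$ has at most $C\eta(n)$ turns.*

*Proof.* Write $\eta=\eta(n)$. Let the round consist of turns $t_0+1,\dots,n$ of $\rho_j$, and let it spell the run $u$ in turns $t_0+1,\dots,t_1$. By Lemma 11, every track has progress in $[-\eta,3\eta]$ after $t_0$ turns. Forward speeds are at most $15$, so
$$-\eta\le p_j(n)\le3\eta+15|u|-(n-t_1).$$
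Hence
$$n-t_0\le16|u|+4\eta. \tag{2}$$

For $t_0+4\eta<t\le t_1$ we have $p_j(t)\ge-\eta+(t-t_0)>3\eta$. By Lemma 11, all tracks announce the same letter in such a turn. So the word announced by a probe in turns $t_0+1,\dots,t_1$ differs from $u$ in at most $4\eta$ positions. Two speeds of a probe differ by at most $23$. Thus, for every probe $r$ and every $l\le|u|$,
$$\big|p_r(t_0+l)-8l-x_r(u_{\le l})\big|\le3\eta+23\cdot4\eta=95\eta. \tag{3}$$

Suppose that the $l$-th letter of $u$ tests $r$, and put $t=t_0+l$. If all tracks announce this letter in turn $t$, then $r$ and $\bot$ meet. If not, Lemma 11 applies. In both cases, $|p_r(t)-p_\bot(t)|\le4\eta$. Applying (3) to $r$ and to $\bot$ gives $|x_r(u_{\le l})|\le194\eta$.

Therefore $|u|\le\Gamma\operatorname{def}(u)\le194\,\Gamma\eta$, and the claim follows from (2). ◀

Player 2 acts at the first scale at which $\eta$ stops doubling.

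**Lemma 13.** *There is a fork $(g,g')$ at $h$ of loss at least $|g|/(12C)$.*

*Proof.* Let $n_0=0$. Let $n_{k+1}$ be the least $n$ such that every loyal play is in $s$ after some turn in $(n_k,n]$. Write $\eta_k=\eta(n_k)$. By minimality, some round ends with turn $n_{k+1}$ and contains all turns in $(n_k,n_{k+1}]$. Lemma 12 gives
$$1\le n_{k+1}-n_k\le C\eta_{k+1}.$$

If $\eta_{l+1}>2\eta_l$ for all $1\le l<k$, then $n_k\le C(\eta_1+\dots+\eta_k)\le2C\eta_k$. This cannot hold for all $k$, because $\eta(n)=o(n)$. Take the least $k\ge1$ with $\eta_{k+1}\le2\eta_k$, and write $\eta=\eta_k>0$. Then
$$n_{k+1}\le2C\eta+C\eta_{k+1}\le4C\eta.$$
A turn has three edges, so it suffices to find a fork with at most $n_{k+1}$ turns and loss at least $\eta$. We distinguish how the maximum defining $\eta(n_k)$ is attained.

*Case 1: $p_j(t)=-\eta$ for some $t\le n_k$.* On the round containing turn $t$, the function $p_j$ is minimal at one of the two ends. So there is $m\le n_{k+1}$ such that $\rho_j$ is in $s$ after $m$ turns and $p_j(m)\le-\eta$. We have $m\ge1$ because $p_j(0)=0$. Let both $g$ and $g'$ be the first $m$ turns of $\rho_j$. By (1), the loss is at least $2\eta$.

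*Case 2: tracks $j,j'$ meet in a turn $t\le n_k$, and $|z_j(t)-z_{j'}(t)|=\eta$.* Follow $\rho_j$ and $\rho_{j'}$ up to their announcements in turn $t$. If both announce $\mathsf{ret}$, follow them to $s$. Otherwise, lead both into the junction formed by the two announcements, which $\sigma$ leaves by the same edge in both histories. After exchanging $j$ and $j'$ if necessary, both histories are now where $\rho_j$ is after $t$ turns.

Since $\sigma$ has no memory besides the counter, we can continue both along $\rho_j$. We stop at the first $m\ge t$ such that $\rho_j$ is in $s$ after $m$ turns, so $m\le n_{k+1}$. The resulting continuations have progress
$$p_j(m)\qquad\text{and}\qquad p_j(m)+p_{j'}(t)-p_j(t).$$
Their shifts differ by $\eta$. Name them $g$ and $g'$ so that $z(g')-z(g)=\eta$.

By Lemma 11, $p_j(m)\le3\eta_{k+1}\le6\eta$. We also have $p_{j'}(t)-p_j(t)\le3\eta$. For two probes, this difference is $\pm\eta$. For a probe and the pacer, the bound follows from $p_j(t)+p_{j'}(t)\le\eta$ and $p_j(t)\ge-\eta$. Thus $p(g)+p(g')\le15\eta$, and by (1) the loss is at least $\eta$. ◀

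**Theorem 14.** *The problem $\mathsf{Synth}_1(\underline{\mathsf{MP}}_{\ge0}\wedge\underline{\mathsf{MP}}_{\ge0})$ is undecidable.*

*Proof.* Given a machine, build the test system of Lemma 6 and weight $G_1$ as above. If the machine accepts, the periodic strategy of Lemma 8 keeps both totals bounded, so it wins.

Suppose that the machine rejects and that a step-counter strategy wins. By Lemma 6(2), Lemma 13 applies at every consistent history ending in $s$. The constant $C$ does not depend on the history, which contradicts Lemma 2(2). We conclude by recursive inseparability. ◀

The reductions also show that one cannot decide when a bit can be traded for a counter, and that the required counter can be very large (proof in Appendix B).

**Corollary 15.** *Let $O$ be $\underline{\mathsf{MP}}_{\ge0}\wedge\underline{\mathsf{MP}}_{\ge0}$ or a conjunction of two objectives in $\mathcal U$.*

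1. *$\mathsf{Synth}_1(O)$ remains undecidable on games that Player 1 wins with one bit of memory and no counter.*
2. *Among games with a winning periodic step-counter strategy for $O$, the least period is not bounded by any computable function of the arena.*

## 6 Three decidable objectives

For objectives in $\mathcal D$, Player 1 can attend to one dimension at a time. For $\overline{\mathsf{MP}}_{\ge0}$, the NP ∩ coNP bound and this method are due to Velner et al. [12]. For conjunctions of $\overline{\mathsf{MP}}_{\ge0}$ and $\overline{\mathsf{TP}}_{=+\infty}$, the sufficiency of step counters also follows from [2, Section 5].

**Theorem 16.** *Let $O=O_1\wedge\dots\wedge O_d$ with all $O_i\in\mathcal D$. If Player 1 wins $O$ from a vertex of a finite arena, she does so with a step-counter strategy. For every $K$, the problem $\mathsf{Synth}_K(O)$ is in NP ∩ coNP, even when $O$ is part of the input and weights are binary.*

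*Proof.* We use the following facts about one-dimensional games [6, 13]. Every vertex $v$ has a value $\nu(v)$. Player 1 has a memoryless strategy under which, for every $v$, all cycles reachable from $v$ have mean at least $\nu(v)$. Player 2 has one under which they have mean at most $\nu(v)$. Deciding $\nu(v)\ge0$ and deciding $\nu(v)>0$ are in NP ∩ coNP. It follows that Player 1 wins $\overline{\mathsf{MP}}_{\ge0}$ exactly when $\nu(v)\ge0$, and each of the other two objectives exactly when $\nu(v)>0$.

Start with $U=V$. While some $O_i$ is not won from every vertex of the subarena on $U$, replace $U$ by the winning region of $O_i$ in that subarena. The objectives are prefix-independent, so Player 1 can stay in the new set and Player 2 cannot leave it. The winning region of $O$ is always contained in $U$, because a winning strategy for $O$ never leaves this region and wins each $O_i$. The procedure makes polynomially many queries to problems in NP ∩ coNP, so membership in the final set $U$ is in NP ∩ coNP.

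It remains to win from $U$ with a step counter. Put $\varepsilon_i=0$ if $O_i=\overline{\mathsf{MP}}_{\ge0}$, and $\varepsilon_i=1/|V|$ otherwise. For each $i$, there is a memoryless strategy $\sigma_i$ on $U$ all of whose simple cycles have mean at least $\varepsilon_i$ in dimension $i$.

Play $\sigma_1$ at step $0$. For $k\ge1$, play $\sigma_i$ at the steps in $[k!,(k+1)!)$, where $i\equiv k\pmod d$. Let $B$ bound the absolute weights. Decomposing this phase into simple cycles and a simple path shows that, after $(k+1)!$ steps, the total in dimension $i$ is at least
$$\varepsilon_i\big((k+1)!-k!-|V|\big)-B\big(k!+|V|\big).$$
Hence $\overline{\mathsf{MP}}\ge\varepsilon_i$ in dimension $i$, which implies $O_i$. ◀

Theorems 10, 14 and 16 together give the following.

**Corollary 17.** *Let $\mathcal O$ be a set of objectives from Table 1. Over finite arenas, the existence of a winning step-counter strategy for a given conjunction of members of $\mathcal O$, with repetitions allowed, is decidable if and only if $\mathcal O\subseteq\mathcal D$.*

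## 7 Conclusion

For each of the eleven objectives, either a step counter suffices in every dimension, or recognising the finite games that it wins is undecidable in dimension two. In particular, lim inf mean-payoff games are undecidable for a class of strategies that lies between two decidable ones, the memoryless and the unrestricted strategies.

We leave open $\mathsf{Synth}_K(\underline{\mathsf{MP}}_{\ge0}\wedge\underline{\mathsf{MP}}_{\ge0})$ for $K\ge2$. Our proof uses $K=1$ both to make any two disagreeing tracks meet and to make diverted histories rejoin a loyal play. We have not classified pairs of objectives from different rows of Table 1, and we have not treated $\overline{\mathsf{TP}}_{>-\infty}$.

## A Missing proofs for Section 3

*Proof of Lemma 6.* The machine has counters $1$ and $2$. Its accepting and rejecting states have no outgoing transition. Every other state has either one increment, or a decrement and a zero test of the same counter. The decrement is enabled when that counter is positive, and the zero test when it is zero.

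Add a dummy transition $\tau_{\rm in}$ from a fresh state to the initial state, and a dummy transition $\tau_{\rm acc}$ from the accepting state to another fresh state. Let $\Delta_i(\tau)\in\{-1,0,1\}$ be the change that $\tau$ makes to counter $i$, which is $0$ for the dummies. Put $\Delta_0(\tau)=0$. We say that $\tau'$ *follows* $\tau$ if it leaves the state that $\tau$ enters.

**The test system.** The nodes are $q_{\rm in}$, $q_{\rm out}$, and the pairs $(\tau,b)$ of a transition and a bit. The letters are:

- one letter from $q_{\rm in}$ to $(\tau_{\rm in},0)$;
- loops of *types* $0,1,2$ on each $(\tau,b)$, except that types $1,2$ are absent if $\tau=\tau_{\rm in}$, and type $i$ is absent if $\tau$ is a zero test of counter $i$;
- a *separator* from $(\tau,b)$ to $(\tau',1-b)$ whenever $\tau'$ follows $\tau$;
- a *padding* loop on each $(\tau_{\rm acc},b)$, and a final letter from this node to $q_{\rm out}$.

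The registers are $r_{\rm len}$, and $r_{i,b}$ for $i\in\{0,1,2\}$ and $b\in\{0,1\}$. A loop of type $i$ on $(\tau,b)$ acts as follows.

- Unless $\tau=\tau_{\rm acc}$, it adds $1$ to $r_{i,b}$. If moreover $i=0$, it adds $\Delta_1(\tau)$ to $r_{1,b}$ and $\Delta_2(\tau)$ to $r_{2,b}$.
- Unless $\tau=\tau_{\rm in}$, it adds $-2$ to $r_{i,1-b}$.

Every letter adds $-1$ to $r_{\rm len}$, except the loop on $(\tau_{\rm in},0)$, which adds $7$. All other effects are $0$. A separator leaving $(\tau,b)$ tests the three registers $r_{i,1-b}$. Final letters test all registers, and there are no other tests.

**The tested values.** A run $u$ passes through nodes $(\tau_k,k\bmod2)$ for $k=0,\dots,n$, where $\tau_0=\tau_{\rm in}$ and $\tau_n=\tau_{\rm acc}$. Let $y_{k,i}$ be the number of loops of type $i$ taken at stage $k$, and let $N=y_{0,0}$. For $k<n$, put
$$e_{k,i}=y_{k,i}+\Delta_i(\tau_k)\,y_{k,0}-2y_{k+1,i}.$$
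Apart from zeros, the tested values of $r_{i,b}$ are exactly the partial sums of $e_{b,i},e_{b+2,i},e_{b+4,i},\dots$. The tested value of $r_{\rm len}$ is $8N-|u|$.

Define $(c_{0,0},c_{0,1},c_{0,2})=(1,0,0)$ and $c_{k+1,i}=c_{k,i}+\Delta_i(\tau_k)$. Thus $c_{k,0}=1$, and $c_{k,1},c_{k,2}$ are the counter values before $\tau_k$, computed in $\mathbb Z$.

**Accepting machines.** Let $\tau_0,\dots,\tau_n$ be the accepting computation, including the dummies, and take $y_{k,i}=2^{n-k}c_{k,i}$. This uses only loops that exist, and all $e_{k,i}$ vanish. Since $c_{k,1}+c_{k,2}\le k$, the number of letters other than padding is at most
$$n+2+\sum_{k=0}^n2^{n-k}(k+1)\le n+2+4\cdot2^n\le8N.$$
Padding the run to length exactly $8N$ gives defect $0$.

**Rejecting machines.** Let $\tau^*_0,\dots,\tau^*_{m-1}$ be the rejecting computation, starting with $\tau_{\rm in}$. Let $u$ be any run, and put $E=\operatorname{def}(u)$. Then $|e_{k,i}|\le2E$ and $|u|\le8N+E$.

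The numbers $\xi_{k,i}=y_{k,i}-2^{-k}Nc_{k,i}$ satisfy $\xi_{0,i}=0$ and
$$2\xi_{k+1,i}=\xi_{k,i}+\Delta_i(\tau_k)\,\xi_{k,0}-e_{k,i}.$$
By induction, $|\xi_{k,i}|\le kE$.

The rejecting computation does not contain $\tau_{\rm acc}$, and no transition follows $\tau^*_{m-1}$. So there is a least $k\le\min(n,m-1)$ with $\tau_k\ne\tau^*_k$. These two transitions leave the same state. Hence they are the decrement and the zero test of some counter $i$, and $k<n$. There are two cases.

- If $\tau_k$ is the zero test, then $y_{k,i}=0$ and $c_{k,i}\ge1$.
- If $\tau_k$ is the decrement, then $y_{k+1,i}\ge0$ and $c_{k+1,i}=-1$.

In both cases, $2^{-l}N\le|\xi_{l,i}|\le lE$ for some $l\le m$. Therefore $N\le m2^mE$, and $|u|\le\Gamma E$ with $\Gamma=8m2^m+1$. ◀

## B Missing proofs for Section 5

*Proof of Corollary 15.* (1) Take the disjoint union of the arena from Theorem 14 with $\mathcal B$, or of the arena from Theorem 10 (for $K=1$) with $\mathcal B^\dagger$. Add a new initial vertex of Player 1, with edges of weight $(0,0)$ to the two old initial vertices. By Example 4, she wins in the second component with one bit, but not with a step counter. So she has a winning step-counter strategy exactly when she has one in the first component, with the counter shifted by one.

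(2) For a given period, there are finitely many periodic step-counter strategies, and one can decide whether each of them wins. Indeed, fix its moves in the product of the arena with the step count modulo the period. It remains to check, separately in each dimension, that all paths from the initial vertex of a finite graph satisfy a one-dimensional objective. This is decidable by memoryless determinacy [6, 7].

A computable bound on the least period would thus decide whether a winning periodic step-counter strategy exists. In both reductions, such a strategy exists when the machine accepts, and none exists when it rejects. This contradicts recursive inseparability. ◀
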